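# What Contractive Adjacency Dynamics Can Reach: An Equivariant Interpolation Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eliasof, Murari, Sherry and Schönlieb defend graph neural networks by updating the adjacency matrix with maps that are required to be permutation-equivariant and contractive in the entrywise $\ell^1$ norm. Such a network is trained on a single graph $G$, so we ask which matrices $H$ these requirements allow $G$ to be turned into. One obstruction is evident: no relabelling of the nodes may move $H$ further than it moves $G$. We prove that, up to an absolute constant, it is the only obstruction for Erdős–Rényi graphs, from logarithmic degree to density one half, and for random regular graphs of large fixed degree. The best general Lipschitz extension theorem loses a factor $\sqrt{n\log n}$ here. We describe the reachable matrices explicitly, and reach them by maps that ignore every attack editing a small fixed fraction of the edges at each node. For general graphs the obstruction is far from sufficient: it can be off by $n^{1/3-o(1)}$ for weighted graphs, and by a power of $n$ for simple graphs.

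## 1 Introduction

A graph neural network (GNN) can be protected against edge attacks by letting it rewrite its input graph in a stable way. The CSGNN architecture of Eliasof et al. [1] does this with a learned dynamical system for the adjacency matrix, which does not read the node features. Its updates are meant to commute with relabellings of the nodes and never to increase entrywise $\ell^1$ distances.

In node classification there is one graph $G$, and the weights are chosen after seeing it. What matters about the two requirements is therefore their effect on that graph:

> *Given $G$ and $H$, when is there an equivariant $\ell^1$-contraction that sends $G$ to $H$?*

Every approximate symmetry of $G$ must be at least as good a symmetry of $H$. In the Frobenius norm this condition is sufficient, by Kirszbraun's theorem. The $\ell^1$ norm, which counts edge edits, has no such theorem. To our knowledge the question has not been studied there.

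**Main contributions.** (i) For a deterministic class of graphs that includes typical sparse and dense graphs, we construct a map that aligns any input with $G$ and has Lipschitz constant of order one over the degree. (ii) We deduce that the symmetry condition is sufficient on these graphs up to a constant, and we determine the reachable set. (iii) We show that for general graphs the loss is polynomial in $n$.

**Outline of the paper.** Section 2 discusses earlier work and Section 3 formalizes the question. Section 4 gives the constructions and the main theorems. Section 5 applies them to random graphs, and Section 6 states what remains open. All proofs are in the supplementary material.

## 2 Related Work

**Expressivity and stability of GNNs.** The adjacency layers of [1] use the equivariant linear maps of Maron et al. [2]. Universality theorems for equivariant networks [3] do not control Lipschitz constants, and the Lipschitz universality theorem of [4] concerns scalar outputs. Canonical labelling makes GNNs more expressive but can be unstable [5]. We study the two requirements of [1] themselves, independently of any parameterization.

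**Lipschitz extension.** Kirszbraun's theorem has an equivariant form for groups of isometries of a Hilbert space [6]. Maps from $k$ points of $\ell^1$ into $\ell^1$ extend to all of $\ell^1$ with loss $O(\sqrt{\log k})$. This follows by combining [7, 8] with the recent solution of Ball's extension problem, as Naor explains in [9]; see also [10]. For arbitrary point sets the bound is nearly sharp, by an argument in [7] based on Figiel, Johnson and Schechtman [11]. That argument uses non-extendable operators on Euclidean subspaces of $\ell^1$, together with linearization as in [12]. Our lower bound borrows both ideas. The new difficulty is that the point set must be the set of *all* relabellings of one small graph.

**Asymmetric graphs and stable algorithms.** O'Donnell, Wright, Wu and Zhou [13] and Goldreich and Wigderson [14] show that random graphs are robustly asymmetric, and we reuse the counting argument of [13]. Encoding linear equations in automorphisms goes back to Cai, Fürer and Immerman [15]. Lipschitz graph algorithms, including algorithms for cuts, are studied in [16, 17]. Our alignment uses Topkis's comparison of submodular minimizers [18]. It also averages over a uniform external field, a device familiar from random-field models [19] and total variation denoising [20].

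## 3 Preliminaries

**Notations.** Let $\mathcal S_n$ be the space of real symmetric $n\times n$ matrices. We identify graphs with their adjacency matrices. For a vector or matrix, $\|\cdot\|$ is the sum of the absolute values of the entries. We write $A_u$ for row $u$ of $A$, and $I,J$ for the identity and all-ones matrices. For a set $S$ of nodes, $A_u(S)=\sum_{x\in S}A_{ux}$ and $A[S]=\sum_{u\in S}A_u(S)$.

A permutation $\tau$ with matrix $P_\tau$ acts by $\tau A=P_\tau AP_\tau^\top$. A map $\Phi:\mathcal S_n\to\mathcal S_n$ is *equivariant* if $\Phi(\tau A)=\tau\Phi(A)$. As in [1], a *contraction* is a 1-Lipschitz map. The letters $c,C$ denote positive absolute constants unless stated otherwise.

**Measuring reachability.** A composition of contractive equivariant layers is an equivariant contraction. Conversely, an equivariant contraction $\Phi$ is the unit Euler step of $\dot A=\Phi(A)-A$, and this system is contractive by Gronwall's inequality. It is therefore enough to study maps.

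**Definition 3.1 (Interpolation cost and symmetry bound).** Let $\operatorname{Lip}(G,H)$ be the infimum of the Lipschitz constants of equivariant maps $\Phi:\mathcal S_n\to\mathcal S_n$ with $\Phi(G)=H$. With the convention $0/0=0$, let
$$\operatorname{Sym}(G,H)=\max_\tau\frac{\|\tau H-H\|}{\|\tau G-G\|}.$$

When finite, $\operatorname{Sym}(G,H)$ is the Lipschitz constant of $\tau G\mapsto\tau H$, a map on at most $n!$ points. Any extension $\Psi$ of this map can be made equivariant by averaging $\tau^{-1}\Psi(\tau A)$ over $\tau$. The extension theorem quoted in Section 2 thus gives
$$\operatorname{Sym}(G,H)\le\operatorname{Lip}(G,H)\le C\sqrt{n\log n}\;\operatorname{Sym}(G,H).\tag{1}$$

*To remove the loss in (1), we match the nodes of the input to those of $G$ and copy $H$ along the matching. One edit can change an optimal matching drastically. We therefore allow nodes to stay unmatched at a price, and average over that price.*

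## 4 Method

### 4.1 Identifiable Graphs

**Definition 4.1 ($(\rho,\kappa)$-identifiable graph).** Let $\rho>0$ and $2/n\le\kappa\le1/2$. A nonnegative $G\in\mathcal S_n$ with zero diagonal is *$(\rho,\kappa)$-identifiable* if:

- **(I1)** $\|G_v-G_{v'}\|\ge\rho$ for $v\ne v'$, and $\|G_v\|\le\rho/\kappa$ for all $v$;
- **(I2)** $G[S]\le\rho|S|/100$ whenever $|S|\le\kappa n$;
- **(I3)** $\|\tau G-G\|\ge\kappa^2\rho n$ whenever $\tau$ moves more than $\kappa n/4$ nodes.

In words, neighborhoods are distinct, small sets are sparse, and there is no large approximate symmetry. In our examples $\rho$ is proportional to the degree and $\kappa$ is a constant.

### 4.2 A Lipschitz Alignment Layer

Let $A\in\mathcal S_n$ be nonnegative with zero diagonal. A *matching* $U$ is a set of pairs $(u,v)$, with $u$ a node of $A$ and $v$ a node of $G$, that uses each node of either graph at most once. We identify $U$ with its 0/1 matrix, and call it *admissible* if $|U|\ge(1-\kappa)n$. For $a=(u,v)$ and $b=(x,y)$, set
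$$\psi_A(u)=\Big(\frac\rho3-\min_{u'\ne u}\|A_u-A_{u'}\|\Big)_+,$$
$$c_A(a)=\|A_u\|+\|G_v\|+\psi_A(u),\qquad w_A(a,b)=\min(A_{ux},G_{vy}).$$
The term $\psi_A$ penalizes nodes that an attacker has duplicated. For a price $t\in[\rho/50,\rho/25]$, define the energy
$$E_{A,t}(U)=\sum_{a\in U}(c_A(a)-t)-\sum_{a,b\in U}w_A(a,b),\tag{2}$$
where the second sum is over ordered pairs.

We show that if $A$ is near a relabelling of $G$, then (2) has a smallest admissible minimizer. The alignment layer averages this minimizer over $t$, and is switched off gradually as $A$ moves away from the relabellings of $G$.

**Theorem 4.2 (Equation (2) induces a Lipschitz alignment).** *Let $G$ be $(\rho,\kappa)$-identifiable. There is a map $X:\mathcal S_n\to[0,1]^{n\times n}$, with all row and column sums at most one, such that:*

1. *$X(\tau A)=P_\tau X(A)$ for all $\tau$ and $A$;*
2. *$\|X(A)-X(A')\|\le10^4\kappa^{-3}\rho^{-1}\|A-A'\|$ for all $A,A'$;*
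3. *$X(A)=I$ whenever $\max_u\|A_u-G_u\|\le10^{-4}\kappa^3\rho$.*

The proof is in Appendix A.

### 4.3 The Reachable Set

Adding a combination of $I$ and $J$ to the target costs nothing. We therefore measure a target by
$$r(H)=\min_{\alpha,\beta\in\mathbb R}\ \max_v\|(H-\alpha I-\beta J)_v\|.$$

**Theorem 4.3 (Symmetry is the only obstruction on identifiable graphs).** *If $G$ is $(\rho,\kappa)$-identifiable, then for every $H\in\mathcal S_n$,*
$$\frac\kappa8\,\frac{r(H)}\rho\ \le\ \operatorname{Sym}(G,H)\ \le\ \operatorname{Lip}(G,H)\ \le\ \frac{2\cdot10^4}{\kappa^3}\,\frac{r(H)}\rho .$$
*The upper bound is achieved by a map that returns $H$ on every $A$ with $\max_u\|A_u-G_u\|\le10^{-4}\kappa^3\rho$.*

The matrices reachable from $G$ by a contraction thus lie between two balls of the seminorm $r$, whose radii differ by a factor depending only on $\kappa$. The proof is in Appendix B.

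### 4.4 Graphs with a Further Obstruction

Some hypothesis on $G$ is needed. We construct a graph whose cheap relabellings turn a collection of dials through linearly related angles, and a target carrying a second collection. Under relabelling, the target's dials never turn much further in total than the input's. A Lipschitz map must also respond when a single input dial is turned, and these responses cannot all be small.

**Theorem 4.4 (The symmetry bound can be polynomially wrong).** *For every large $n$ there are a graph $G$ with nonnegative integer weights and a simple graph $H$, both on $n$ nodes, such that*
$$\operatorname{Sym}(G,H)\le9,\qquad\operatorname{Lip}(G,H)\ge\frac{c\,n^{1/3}}{\log^3n}.$$
*For infinitely many $n$ there are simple graphs $G,H$ with $\operatorname{Sym}(G,H)\le9$ and $\operatorname{Lip}(G,H)\ge n^{1/20}$.*

The proof is in Appendix C.

## 5 Random Graph Models

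**Theorem 5.1 (Typical graphs lose only a constant).** *There are absolute constants $C,d_0$ for which the following holds. Let $G$ be either*

- *(a) an Erdős–Rényi graph $G(n,d/n)$ with $C\log n\le d\le n/2$, or*
- *(b) a uniformly random $d$-regular graph with fixed $d\ge d_0$.*

*With probability tending to one, $G$ is $(\rho,\kappa)$-identifiable with $d/14\le\rho\le d$ and $\kappa\ge10^{-4}$. In particular, simultaneously for all $H\in\mathcal S_n$,*
$$\frac{r(H)}{Cd}\le\operatorname{Sym}(G,H)\le\operatorname{Lip}(G,H)\le\frac{C\,r(H)}d .$$
*These inequalities also hold with probability tending to one, with $d=n$ and $C=C(p)$, when $G$ is*

- *(c) an arbitrary simple graph in which each pair has been flipped independently with a fixed probability $p\in(0,1/2]$.*

The proof is in Appendix D. We give three consequences for models (a) and (b).

**Rewiring.** For every simple graph $H$ of maximum degree at most $2d$, some equivariant contraction sends $G$ to $cH$. By contrast, the adjacency layers of [1] keep a regular graph inside the span of $I$, $J$ and $G$ at every depth, because its diagonal and row sums are constant. That restriction comes from the parameterization and is not forced by the two requirements.

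**Purification.** Taking $H=G$ gives a single equivariant contraction that returns exactly $cG$ after every attack with at most $cd$ edits per node.

**Node labels.** For any $y\in\{\pm1\}^n$, take the target $cd\operatorname{diag}(y)$ and predict by the signs of the diagonal. All labels are fitted, and any $j$ edge edits change at most $2j/(cd)$ predictions. Contractivity alone therefore does not prevent a network from memorizing arbitrary labels on these graphs.

## 6 Summary and Discussion

On typical graphs, an equivariant $\ell^1$-contraction can do everything that approximate symmetry permits, up to a constant factor. On specially constructed graphs it falls short by a polynomial factor.

We do not determine the worst-case exponent. For weighted graphs, (1) and Theorem 4.4 place it between $1/3$ and $1/2$. Our constants are not optimized, and random regular graphs of small degree are not covered. Finally, the results concern expressivity: the alignment layer stores $G$, and we do not claim that it can be evaluated in polynomial time or learned by gradient descent.

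---

# Supplementary Material

## A Proofs for the Alignment Layer

Setting the diagonal and the negative entries to zero is an equivariant contraction, and it moves no row further from the corresponding row of $G$. It therefore suffices to construct $X$ on the convex set of nonnegative matrices with zero diagonal. Put
$$\eta=\kappa^3/3000,\qquad t_0=\rho/50,\qquad t_1=\rho/25.$$

For a matching $U$, let $S_U$ and $T_U$ be the unmatched nodes of $A$ and of $G$, and let
$$\Delta(U)=\sum_{(u,v),(x,y)\in U}|A_{ux}-G_{vy}|.$$
Since $2\min(\alpha,\beta)=\alpha+\beta-|\alpha-\beta|$, the energy (2) differs by a term independent of $U$ from
$$\tilde E(U)=\tfrac12\Delta(U)+\sum_{u\notin S_U}\psi_A(u)+t|S_U|-\tfrac12A[S_U]-\tfrac12G[T_U].\tag{3}$$

The *mismatch* of a pair $a=(u,v)\in U$ is
$$\begin{aligned}\mu_{A,U}(a)&=\|A_u\|+\|G_v\|-2\sum_{b\in U}w_A(a,b)\\&=\|A_uU-G_v\|+A_u(S_U)\\&=\|A_u-G_vU^\top\|+G_v(T_U).\end{aligned}\tag{4}$$
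It does not increase when $U$ grows, and
$$E_{A,t}(U)-E_{A,t}(U\setminus\{a\})=\mu_{A,U}(a)+\psi_A(u)-t.\tag{5}$$

We say that a matching $U$ *fits* $A$ if it contains at least $(1-\kappa/2)n$ pairs of the form $(u,u)$, and $\mu_{A,U}(a)+\psi_A(u)\le\rho/15$ for every $a=(u,v)\in U$.

**Lemma A.1.** *Let $\|A-G\|\le\eta\rho n$ and $t\in[t_0,t_1]$. Every admissible minimizer $U$ of $E_{A,t}$ fits every $A'$ with $\|A-A'\|\le\rho/100$.*

*Proof.* Let $\varepsilon=\|A-G\|$. Call $u$ damaged if $\|A_u-G_u\|>\rho/8$. At most $8\varepsilon/\rho$ nodes are damaged, and by (I1) the undamaged rows are at least $3\rho/4$ apart. So an undamaged row with positive penalty is within $\rho/3$ of a damaged row, and no damaged row serves two undamaged ones. Hence
$$\tilde E(I)\le\frac\varepsilon2+\frac\rho3\cdot\frac{16\varepsilon}\rho\le6\varepsilon.$$
On the other hand, (I2) and $A[S_U]\le G[S_U]+\varepsilon$ give
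$$\tilde E(U)\ge\frac{\Delta(U)}2+\frac{\rho|S_U|}{100}-\frac\varepsilon2.$$
Thus $\Delta(U)\le13\varepsilon$ and $|S_U|\le650\varepsilon/\rho\le\kappa n/4$.

Complete $U$ to a permutation $\tau$. Bounding the unmatched rows and columns by (I1), we get
$$\|\tau G-G\|\le\varepsilon+\Delta(U)+4|S_U|\rho/\kappa\le2614\,\varepsilon/\kappa<\kappa^2\rho n.$$
By (I3), $\tau$ moves at most $\kappa n/4$ nodes. So $U$ contains at least $(1-\kappa/2)n$ pairs $(u,u)$.

Removing one pair leaves $U$ admissible, because $\kappa n\ge2$. By (5), every pair has $\mu_{A,U}(a)+\psi_A(u)\le\rho/25$. Replacing $A$ by $A'$ changes each of these two terms by at most $\rho/100$, and $1/25+2/100<1/15$. ∎

**Lemma A.2.** *If $U$ and $U'$ fit $A$, then $U\cup U'$ is a matching that fits $A$.*

*Proof.* Let $Y$ be the set of nodes of $G$ that are matched by both $U$ and $U'$, to different partners. Let $Z$ be the analogous set of nodes of $A$. The matchings share at least $(1-\kappa)n$ pairs, so $|Y|,|Z|\le\kappa n$.

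Take $v\in Y$, with $(u,v)\in U$ and $(u',v)\in U'$. We have
$$\|G_vU^\top-G_vU'^\top\|\le G_v(T_U)+G_v(T_{U'})+2G_v(Y).$$
The last form of (4) then gives
$$\rho/3-\psi_A(u)\le\|A_u-A_{u'}\|\le\mu_{A,U}(u,v)+\mu_{A,U'}(u',v)+2G_v(Y).$$
Hence $G_v(Y)\ge\rho/10$ for every $v\in Y$. By (I2), $Y$ is empty.

Take $u\in Z$, with $(u,v)\in U$ and $(u,v')\in U'$, and let $U(Z)$ be the set of $U$-partners of $Z$. The same argument with the middle form of (4) gives
$$\rho\le\|G_v-G_{v'}\|\le2\rho/15+2A_u(Z)\le4\rho/15+2G_v(U(Z)).$$
Hence $G_v(U(Z))>\rho/3$ for every $v\in U(Z)$. By (I2), $Z$ is empty.

So $U\cup U'$ is a matching. It fits $A$ because mismatches do not increase when pairs are added. ∎

Since $w_A\ge0$, formula (2) defines a submodular function of sets of pairs. We use the following comparison [18].

> (★) Let $f$ be submodular and $g-f$ nondecreasing under inclusion. Suppose that $U$ minimizes $f$ and $V$ is the smallest minimizer of $g$, over a family that contains $U\cup V$ and $U\cap V$. Then $V\subseteq U$.

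Indeed, $g(U\cap V)-g(V)\le f(U\cap V)-f(V)\le f(U)-f(U\cup V)\le0$.

Now let $\|A-G\|\le\eta\rho n$. By Lemmas A.1 and A.2, any two minimizers, even for different prices, have admissible union and intersection. By submodularity, the intersection of two minimizers for the same price is a minimizer. So there is a smallest one, $U_t(A)$, and by (★) it increases with $t$.

**Lemma A.3.** *If $A$ and $A'$ are within $\eta\rho n$ of $G$ and $\|A-A'\|\le\rho/100$, then*
$$\int_{t_0}^{t_1}\|U_t(A)-U_t(A')\|\,dt\le4\|A-A'\|.$$

*Proof.* Let $M$ be the union of all matchings that fit $A$. By the two lemmas, $M$ is a matching that fits $A$, and it contains every $U_t(A)$ and $U_t(A')$.

We first compare the coefficients of the two energies on $M$. By (I1) and (4), the rows of $A$ matched by $M$ are at least $13\rho/15$ apart. Suppose $u$ is matched and $\psi_A(u)\ne\psi_{A'}(u)$. Let $x\ne u$ index the row nearest to row $u$ in whichever matrix gives the larger penalty. Then
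$$|\psi_A(u)-\psi_{A'}(u)|\le\|A_u-A'_u\|+\|A_x-A'_x\|,\qquad\|A_u-A_x\|<\frac\rho3+\frac\rho{100}.$$
By the second inequality, different nodes $u$ have different nodes $x$. The penalties on $M$ therefore change by at most $2\|A-A'\|$ in total. The row sums and the weights each contribute at most $\|A-A'\|$, so
$$\sum_{a\in M}|c_A(a)-c_{A'}(a)|+\sum_{a,b\in M}|w_A(a,b)-w_{A'}(a,b)|\le4\|A-A'\|.\tag{6}$$

Let $\mathcal L$ be the family of all sets between $U_{t_0}(A)\cap U_{t_0}(A')$ and $M$. Its members are admissible matchings, and it contains every $U_t(A)$ and $U_t(A')$. Define $E^*_t$ by (2), with coefficients $\max(c_A,c_{A'})$ and $\min(w_A,w_{A'})$. Let $V_t$ be its smallest minimizer on $\mathcal L$.

The function $h=E^*_t-E_{A,t}$ is nonnegative, nondecreasing and independent of $t$. By (★), $V_t\subseteq U_t(A)$. The piecewise linear function
$$t\longmapsto\min_{\mathcal L}E^*_t-\min_{\mathcal L}E_{A,t}$$
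takes values in $[0,h(M)]$, and its derivative is $|U_t(A)|-|V_t|$ almost everywhere. Hence
$$\int_{t_0}^{t_1}\|U_t(A)-V_t\|\,dt\le h(M).$$
The same holds for $A'$, with $h'=E^*_t-E_{A',t}$. Finally, $h(M)+h'(M)$ equals the left side of (6). ∎

*Proof of Theorem 4.2.* Let $\delta(A)=\min_\tau\|A-\tau G\|$. We have $E_{\tau A,t}(P_\tau U)=E_{A,t}(U)$, and relabelling preserves admissibility. So $U_t(A)$ exists whenever $\delta(A)\le\eta\rho n$, and $U_t(\tau A)=P_\tau U_t(A)$. Set
$$\zeta(A)=\min\Big\{1,\Big(2-\frac{3\delta(A)}{\eta\rho n}\Big)_+\Big\},\qquad X(A)=\zeta(A)\,\frac{50}\rho\int_{t_0}^{t_1}U_t(A)\,dt,$$
with $X=0$ where $\zeta=0$. Property 1 and the bounds on row and column sums follow.

Near any point with $\delta<\eta\rho n$, Lemma A.3 and $\|U_t\|\le n$ show that $X$ has Lipschitz constant at most
$$\frac{200}\rho+\frac3{\eta\rho}\le\frac{10^4}{\kappa^3\rho}.$$
Near any other point, $X$ vanishes. The domain is convex, so property 2 follows.

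For property 3, suppose that $\|A_u-G_u\|\le\eta\rho/3$ for all $u$. Then $\zeta(A)=1$, $\psi_A=0$, and $I$ fits $A$. By Lemma A.2, $U=U_t(A)$ is contained in $I$. By (3) and (I2),
$$0\ge\tilde E(U)-\tilde E(I)\ge\Big(\frac1{50}-\frac1{100}-\frac\eta2\Big)\rho|S_U|.$$
So $U=I$ for every $t$. ∎

## B Proof of the Description of the Reachable Set

We prove Theorem 4.3.

**Upper bound.** Choose $\alpha,\beta$ attaining $r(H)$, put $H_0=H-\alpha I-\beta J$, and define
$$\Phi(A)=\alpha I+\beta J+X(A)H_0X(A)^\top.$$
This map is equivariant, and equals $H$ wherever $X=I$. The column sums of $X=X(A)$ and $X'=X(A')$ are at most one, so
$$\|XH_0X^\top-X'H_0X'^\top\|\le2r(H)\|X-X'\|.$$
Theorem 4.2 gives the bound.

**Lower bound.** For the transposition $\tau$ of $v$ and $v'$,
$$\|\tau H-H\|=2|H_{vv}-H_{v'v'}|+4\sum_{x\ne v,v'}|H_{vx}-H_{v'x}|.\tag{7}$$
Let $R$ be the maximum of (7) over all transpositions. Let $h_x$ be the mean off-diagonal entry of row $x$, and let $\beta$ be the mean of the $h_x$.

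Averaging (7) over $v'$ gives $\sum_{x\ne v}|H_{vx}-h_x|\le R/4$. Equation (7) also gives $|h_x-h_{x'}|\le R/(4(n-1))$, so $\sum_{x\ne v}|h_x-\beta|\le R/4$. Finally, $|H_{vv}-H_{11}|\le R/2$. Taking $\alpha=H_{11}-\beta$ shows that $r(H)\le R$.

By (I1) and (7) applied to $G$, every transposition satisfies $\|\tau G-G\|\le8\rho/\kappa$. Hence $\operatorname{Sym}(G,H)\ge\kappa\,r(H)/(8\rho)$. ∎

## C Proof of the Polynomial Gap

We prove Theorem 4.4. Let $k$ be large and $m=k^2$. Let $Q$ be the least product of the first few primes that is at least $20m$. By Chebyshev's estimates its prime factors are $O(\log k)$. Hence $Q$ is even, $Q=O(k^2\log k)$, and $Q=Q_1Q_2$ with coprime $Q_1,Q_2=O(k\log^{3/2}k)$.

Let $\mathbb T=\mathbb R/\mathbb Z$ and $\mathbf e(\theta)=e^{2\pi\mathrm i\theta}$. For a vector $x$ over $\mathbb T$, let $|x|$ be the sum of the distances of its coordinates to zero. Call $x$ a *grid point* if $Qx=0$.

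### C.1 Two families of linear forms

**Lemma C.1.** *There are $N=O(k^2\log^2k)$ and $B,B'\in\{0,\pm1\}^{N\times m}$, with rows $b_j$ and $b'_i$, such that:*

1. *$|B'x|\le9|Bx|$ for every grid point $x\in\mathbb T^m$;*
2. *every row has at least $m/16$ nonzero entries, and $|\langle b_j,b'_i\rangle|\le9k\log k$ for all $i,j$;*
3. *the $2N$ rows, viewed as linear forms, can be computed from the coordinates by $O(k^3\log^2k)$ gates, each combining two earlier forms with coefficients in $\{0,\pm1\}$.*

*Proof.* Let $B_0,B_0'$ be $N_0\times k$ matrices with independent entries, equal to $0$ with probability $1/2$ and to each of $\pm1$ with probability $1/4$.

Fix a nonzero $x\in[-1/2,1/2]^k$ and put $s=\min(1,\|x\|_2)$. For a random row $b$, let $\xi$ be the distance from $\langle b,x\rangle$ to $\mathbb Z$. By Hoeffding's inequality and $\xi\le1/2$, the variable $\xi/s$ is subgaussian with an absolute constant. Moreover,
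$$2\pi^2\,\mathbb E\xi^2\ge1-\mathbb E\cos(2\pi\langle b,x\rangle)=1-\prod_j\cos^2(\pi x_j)\ge1-e^{-\pi^2s^2}\ge s^2/2.$$
Since $\mathbb E\xi^4\le Cs^4$, Hölder's inequality gives $\mathbb E\xi\ge cs$. By subgaussian concentration, both $|B_0x|$ and $|B_0'x|$ lie between $\frac12N_0\mathbb E\xi$ and $\frac32N_0\mathbb E\xi$, except with probability $4e^{-cN_0}$.

Take $N_0=\lceil Ck\log k\rceil$ with $C$ large. A union bound over the $Q^k$ grid points shows that, with high probability, $|B_0'x|\le3|B_0x|$ for all of them. By Hoeffding's inequality, also with high probability, every row has at least $k/4$ nonzero entries, and every row of $B_0$ has inner product at most $3\sqrt{k\log k}$ in absolute value with every row of $B_0'$.

Set $B=B_0\otimes B_0$ and $B'=B_0'\otimes B_0'$, which gives property 2. Viewing a grid point as a $k\times k$ matrix and working first by columns and then by rows, we get
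$$|B_0'xB_0'^\top|\le3|B_0xB_0'^\top|\le9|B_0xB_0^\top|.$$
This is property 1. Ordinary matrix multiplication uses $O(kN_0^2)$ gates, which gives property 3. ∎

### C.2 Encoding the forms in a graph

Let $\Gamma=\mathbb Z_Q^m$. List the following homomorphisms on $\Gamma$:

- for each prime $q\mid Q$, each coordinate modulo $q$;
- for each prime $q\mid Q$ and each gate, the pair of its operands modulo $q$;
- for each row of $B$ or $B'$, that form modulo $Q_1$, and that form modulo $Q_2$.

For each listed homomorphism $\chi$, create two *blocks* of nodes. Each is a copy of $\chi(\Gamma)$, on which $\gamma\in\Gamma$ acts by adding $\chi(\gamma)$. The resulting node set $V$ has size $O(k^3\log^5k)$. We may pad it with fixed nodes, each forming its own block. Color each unordered pair of distinct nodes by its $\Gamma$-orbit, using the colors $1,2,\dots$.

**Lemma C.2.** *The color-preserving permutations of $V$ are exactly those induced by $\Gamma$.*

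*Proof.* A color-preserving $\tau$ maps each pair to a translate of itself. Pairing a node with nodes from two other blocks shows that $\tau$ preserves every block. So for nodes $x,y$ in different blocks, belonging to $\chi$ and $\chi'$, there is $\gamma$ with
$$\tau x-x=\chi(\gamma),\qquad\tau y-y=\chi'(\gamma).\tag{8}$$
Applied to the two blocks of $\chi$, this shows that $\tau$ translates both by a single element $z_\chi$.

By the Chinese remainder theorem, some $\gamma^*$ satisfies $z_\chi=\chi(\gamma^*)$ for all coordinate homomorphisms. Each operand of a gate, taken modulo $q$, is a function of a coordinate homomorphism or of the homomorphism of an earlier gate. By (8) and induction, $z_\chi=\chi(\gamma^*)$ for all gates. The same argument applies to the rows, one prime at a time. So $\tau$ acts as $\gamma^*$. The converse holds by the definition of the colors. ∎

For each row, choose one of its blocks modulo $Q_1$ and one modulo $Q_2$. The $Q$ pairs between them are indexed by $a\in\mathbb Z_Q$, and we call them the *dial* of the row.

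For $\theta\in\mathbb T$, let $f(\theta)_a$ be the fraction of the arc $[a/Q,(a+1)/Q]$ covered by the arc $[\theta,\theta+1/2]$. Then $\|f(\theta)-f(\theta')\|\le2Q|\theta-\theta'|$. At grid points equality holds and $f$ is 0/1-valued.

For $\theta\in\mathbb T^N$, let $F(\theta)$ be the symmetric matrix with weights $f(\theta_j)$ on the dial of $b_j$ and zeros elsewhere. Define $F'(\theta)$ in the same way on the dials of the $b'_i$. Let $W$ be the matrix of colors, with zero diagonal, and put
$$\Lambda=4NQ,\qquad G=\Lambda W+F(0),\qquad H=F'(0).$$
For $\gamma\in\Gamma$ and the grid point $x=\gamma/Q$,
$$\gamma G=\Lambda W+F(Bx),\qquad\gamma H=F'(B'x).\tag{9}$$
By Lemma C.1,
$$\|\gamma H-H\|=4Q|B'x|\le9\cdot4Q|Bx|=9\|\gamma G-G\|.$$
Every other permutation $\tau$ changes $W$. Since $\|F(0)\|=\|H\|=NQ$, it satisfies
$$\|\tau G-G\|\ge\Lambda-2NQ\ge\|\tau H-H\|.\tag{10}$$
Hence $\operatorname{Sym}(G,H)\le9$.

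### C.3 The lower bound

Let $\Phi$ be equivariant and $L$-Lipschitz, with $\Phi(G)=H$. We may assume $L\le\sqrt m$, since otherwise (12) below already holds. For $z\in\mathbb R^Q$, put
$$\lambda(z)=\frac{\sum_az_a\,\mathbf e(a/Q)}{\sum_{0\le a<Q/2}\mathbf e(a/Q)}.$$
The denominator has modulus $1/\sin(\pi/Q)\ge Q/\pi$, and $\lambda(f(\theta))=\mathbf e(\theta)$ at grid points.

Let $g_i(\theta)$ be $\lambda$ applied to the entries of $\Phi(\Lambda W+F(\theta))$ on the dial of $b'_i$. Then
$$\sum_i|g_i(\theta)-g_i(\theta')|\le2\pi L\,|\theta-\theta'|.\tag{11}$$
By (9) and equivariance, $g_i(Bx)=\mathbf e(\langle b'_i,x\rangle)$ at every grid point $x$.

Now let $x$ be uniform on $\mathbb T^m$, and let $y$ be its difference from the nearest grid point. The coordinates of $y$ are independent and centered, so $\mathbb E|\langle b,y\rangle|\le\sqrt m/(2Q)$ for every row $b$ of $B$ or $B'$. Therefore
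$$\sum_i\mathbb E\big|g_i(Bx)-\mathbf e(\langle b'_i,x\rangle)\big|\le\frac{\pi(L+1)N\sqrt m}Q\le\frac N3.$$
Convolve the $g_i$ with a smooth probability density of small support. This preserves (11) and keeps the last sum below $N/2$. The numbers $\hat g_i=\mathbb E\big[g_i(Bx)\,\mathbf e(-\langle b'_i,x\rangle)\big]$ then satisfy $\sum_i|\hat g_i|\ge N/2$.

Integration by parts on $\mathbb T^m$ in the direction $b'_i$ gives
$$2\pi\mathrm i\,\|b'_i\|_2^2\,\hat g_i=\sum_j\langle b_j,b'_i\rangle\,\mathbb E\big[\partial_jg_i(Bx)\,\mathbf e(-\langle b'_i,x\rangle)\big].$$
By (11), $\sum_i|\partial_jg_i|\le2\pi L$ for each $j$. Taking absolute values, summing over $i$ and using Lemma C.1, we obtain
$$\frac m{16}\cdot\frac N2\le9k\log k\cdot LN,\qquad\text{so}\qquad L\ge\frac k{288\log k}.\tag{12}$$
Given a large $n$, take $k=\lfloor c\,n^{1/3}/\log^{5/3}n\rfloor$ and pad $V$ to size $n$. This proves the first statement.

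### C.4 Removing the weights

Use no padding, and let $n_0=|V|$. We build a simple graph $W_1$ in which $V$ is an independent set. For each pair of color $i$, add a path on $i+3$ new nodes and join its first node to both members of the pair.

The set $V$ consists of the nodes of degree greater than three. So the automorphisms of $W_1$ preserve $V$ and, by Lemma C.2, induce exactly $\Gamma$ on it. Also, any two nodes of $W_1$ have different sets of neighbors outside $V$, because every path has at least four nodes.

Form $W_2$ by replacing each new node with $\Lambda$ nonadjacent copies, and joining copies whenever the original nodes were adjacent. Put $G=W_2+F(0)$ and $H=F'(0)$. Both are simple graphs. Every $\gamma$ extends to an automorphism of $W_2$, so (9) and (12) hold with $W_2$ in place of $\Lambda W$.

It remains to check that $\operatorname{Sym}(G,H)\le9$. If $\|\tau W_2-W_2\|\ge\Lambda$, then (10) applies. Otherwise, $\tau$ changes the adjacency in $W_2$ of fewer than $\Lambda$ pairs. Select all of $V$, together with one uniformly random copy of each new node. A pair not contained in $V$ is selected with probability at most $1/\Lambda$. So for some selection, $\tau$ changes the adjacency of no selected pair of this kind.

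Map each node of $W_1$ to its selected copy, apply $\tau$, and project back to $W_1$. This map preserves adjacency and nonadjacency on all pairs not contained in $V$. It is injective, because neighborhoods outside $V$ are distinct. It sends edges to edges, so it is an automorphism.

Thus $\tau$ preserves $V$ and agrees there with some $\gamma\in\Gamma$. Looking only at the entries in $V\times V$ gives $\|\tau H-H\|\le9\|\tau G-G\|$.

There are at most $n_0^2$ pairs and colors, and $\Lambda\le n_0^2$ because the $2N$ dials are disjoint. So the graph has $n=O(n_0^6)\le k^{19}$ nodes, and (12) exceeds $n^{1/20}$ for large $k$. ∎

## D Proofs for the Random Graph Models

We verify Definition 4.1 in each case. Theorem 5.1 then follows from Theorem 4.3.

**Models (a) and (c).** In (a), write $p=d/n$. A permutation $\tau$ that moves $s$ nodes moves at least $s(n-2)/2$ pairs. Splitting its cycles on pairs gives, for large $n$, at least $sn/7$ disjoint couples $(e,\tau e)$.

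Independently for each couple, exactly one member is an edge with probability at least $p$. By the Chernoff bound, $\|\tau G-G\|\ge snp/7$ except with probability $e^{-snp/56}$. At most $n^s$ permutations move $s$ nodes. So with high probability, every $\tau$ satisfies
$$\|\tau G-G\|\ge2\rho s,\qquad\text{where }\rho=np/14.$$
This gives (I3). By (7), it also gives the row separation in (I1).

In (c), take $\kappa=\rho/(100n)$. The degree bound and (I2) then hold for every simple graph.

In (a), take $\kappa=10^{-4}$. With high probability all degrees are at most $2d$. A set of $s\le\kappa n$ nodes spans at least $ds/2800$ edges with probability at most
$$(1400e\kappa)^{ds/2800}\le2^{-ds/2800}.$$
A union bound over the at most $n^s$ sets of each size gives (I2).

**Model (b).** Take $\rho=d$ and $\kappa=1/200$. By Friedman's theorem [21], with high probability all nontrivial eigenvalues have absolute value at most $2\sqrt d$. Hence
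$$G[S]\le d|S|^2/n+2\sqrt d\,|S|,$$
which gives (I2) for large $d$.

In the configuration model, any $j\le dn/4$ specified distinct edges are all present with probability at most $(2d/n)^j$. For fixed $d$, the model produces a simple graph with probability bounded away from zero [22]. It therefore suffices to bound failure probabilities in that model.

The expected number of copies of $K_{2,3}$ is at most $n^5(2d/n)^6=o(1)$. So with high probability all rows are at least $2d-4$ apart, which gives (I1).

Suppose that $\tau$ violates (I3). It moves at least $\kappa(d-1)n/8$ edges, and sends fewer than $\kappa^2dn/2$ edges to non-edges. So at least $\kappa dn/10$ edges $e$ are sent to a different edge. Each couple $(e,\tau e)$ meets at most two others, so we can choose $j=\lceil\kappa dn/30\rceil$ disjoint ones. The probability that such a permutation and such couples exist is at most
$$n!\binom{n^2}j\Big(\frac{2d}n\Big)^{2j}\le n^n\Big(\frac{4ed^2}j\Big)^j.$$
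This tends to zero once $\kappa d\ge60$, which proves (I3). ∎
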